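# A sharp damping threshold for unique steady states in Euler-Lagrange networks with nonlinear edge springs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Euler-Lagrange agents with $n$ joints under Slotine-Li tracking control, coupled by leaky springs with strongly convex potentials. We ask which scalar damping gains make the network forget its initial state under small persistent node and edge disturbances, at a disturbance level independent of the springs. If the eigenvalues of each inertia matrix vary by a factor of at most $\chi$, a common gain $\kappa>\ell\sqrt\chi\,\lambda_+$ suffices. Here $\lambda_+$ is the largest eigenvalue of the signless Laplacian, $\ell=\sqrt n$ for springs acting joint by joint, and $\ell=(c+1)/(2\sqrt c)$ for springs whose Hessians have condition number at most $c$, where $c>1$. The bound is sharp on every graph when $n\ge2$ and $\chi>1$, and on bipartite graphs when $n=1$. For $n\ge 2$ no gain serves all strongly convex springs, even for unit point masses.

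## 1. Introduction

Robots that cooperate on a repetitive task are subject to persistent loads and measurement errors. Exact tracking is then lost, but one still wants the long-term motion to be determined by the inputs and not by the initial state. Systems with this property are called *convergent* (Pavlov et al., 2004).

Passivity is a standard tool for coordinating such groups (Arcak, 2007). Reyes-Báez, van der Schaft and Jayawardhana (2018) apply the controller of Slotine and Li (1987) at each node of an Euler-Lagrange (EL) network, and place a leaky spring on each edge. Their design admits any convex spring potential. Their stability proof treats quadratic potentials, and their contraction argument for a related protocol rests on linearity. The contraction analysis of Chung and Slotine (2009) also uses linear couplings.

Without disturbances, passivity handles nonlinear springs at every positive damping gain. It does not compare two forced solutions, because nonlinear springs need not be incrementally passive; see Kulkarni and Safonov (2002) for the underlying obstruction. Yaghmaei and Yazdanpanah (2017) and Barabanov et al. (2019) give sufficient conditions for contraction of port-Hamiltonian systems, which involve upper and lower bounds on the Hessian of the energy.

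In this paper we ask how much damping is needed if the springs are to be chosen freely. For two classes of springs, the answer is a spectral condition that depends neither on the range of the stiffness nor on the scale of the masses. It involves the *signless* Laplacian, although the agents are coupled only through differences.

Sufficiency follows from a weighted sum of norms, in the spirit of Russo et al. (2013). The main contribution is the converse. Similar spectral conditions are known to be exact against arbitrary update orders and delays (Chazan and Miranker, 1969) and against arbitrary norm-bounded operators (Khammash and Pearson, 1991). The converse passivity theorem of Khong and van der Schaft (2018) likewise ranges over abstract operators. Here the instability has to come from smooth inertia matrices and convex potentials alone. We make these imitate an asynchronous relaxation of the kind studied by Chazan and Miranker.

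Section 2 describes the network. Section 3 formulates the problem and proves the sufficient condition, and Section 4 proves its sharpness. Section 5 gives examples.

## 2. Preliminaries on the network

We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, $e_j$ for coordinate vectors and $\mathbf 1$ for a vector of ones. Inequalities between vectors are entrywise.

### 2.1 Graph and agents

The graph is simple, with $N$ nodes, none of them isolated. For a fixed orientation, $B=(b_{ik})$ is the incidence matrix and $L=BB^\top$ is the Laplacian. Put $B_+=(|b_{ik}|)$, and let $\lambda_+$ be the largest eigenvalue of the signless Laplacian $B_+B_+^\top$. We write $k\sim i$ if edge $k$ is incident with node $i$.

Agent $i$ has position $q_i\in\mathbb R^n$ and dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i .$$
The Coriolis matrix is given by the Christoffel symbols,
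$$C(q,v)_{ab}=\tfrac12\sum_l(\partial_lM_{ab}+\partial_bM_{al}-\partial_aM_{bl})v^l, \tag{1}$$
so that $\dot M-2C$ is skew-symmetric.

Fix numbers $\chi_i\ge1$. Agent $i$ is *admissible* if $M_i$ is smooth, has bounded first and second derivatives, and satisfies
$$m_iI\preceq M_i(q)\preceq\chi_im_iI\qquad\text{for all }q$$
for some $m_i>0$. A *reference* is a $C^2$ curve $q_d:\mathbb R\to\mathbb R^n$ with bounded velocity.

### 2.2 Node and edge controllers

Fix gains $\kappa_i>0$ and $\Pi_i=\Pi_i^\top\succ0$. Put $\tilde q_i=q_i-q_d$, $v_{r,i}=\dot q_d-\Pi_i\tilde q_i$ and $s_i=\dot q_i-v_{r,i}$. The design procedure of Reyes-Báez et al. (2018, Section 3.2) applies
$$u_i=M_i\dot v_{r,i}+C_iv_{r,i}+g_i-\kappa_is_i-\sum_kb_{ik}\tau_k ,$$
where $\tau_k$ is the force of spring $k$. We add a force disturbance $d_i$ at each node and a measurement error $\nu_k$ on each edge. The closed loop is
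$$
\begin{aligned}
\dot{\tilde q}_i&=-\Pi_i\tilde q_i+s_i,\\
M_i(q_i)\dot s_i+C_i(q_i,\dot q_i)s_i+\kappa_is_i&=-\textstyle\sum_kb_{ik}\tau_k+d_i,\\
\dot\zeta_k&=\textstyle\sum_ib_{ik}s_i-\tau_k+\nu_k,\qquad \tau_k=\nabla P_k(\zeta_k).
\end{aligned}\tag{2}
$$
A disturbance has *level* $\delta$ if all $d_i,\nu_k$ are continuous on $\mathbb R$ and bounded in norm by $\delta$. The backstepping variant of the controller is treated in Section 4.4.

### 2.3 Two classes of springs

Every potential is $C^2$, satisfies $\nabla^2P\succeq hI$ for some $h>0$, and is shifted so that $P(0)=0$ and $\nabla P(0)=0$. Each edge is assigned one of the following classes, together with a number $\ell_k$ and a norm $\|\cdot\|_k$.

| Class | Condition on $\nabla^2P(\zeta)$ at each $\zeta$ | $\ell_k$ | $\lVert z\rVert_k$ |
|---|---|---|---|
| $\mathcal J$ (joint-wise) | diagonal | $\sqrt n$ | $\sum_a\lvert z^a\rvert$ |
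| $\mathcal C_c$, $c>1$ | $\lambda_{\max}\le c\,\lambda_{\min}$ | $\dfrac{c+1}{2\sqrt c}$ | $\ell_k\lvert z\rvert$ |

For $n=1$ every spring is in $\mathcal J$, and only this class is used. Neither class limits how much the stiffness varies from one point to another. For $\epsilon>0$, the classes contain the Duffing spring and the radial power-law spring respectively:
$$P^\epsilon(\zeta)=\sum_a\Big(\frac\epsilon2(\zeta^a)^2+\frac1{12}(\zeta^a)^4\Big),\qquad P^\epsilon(\zeta)=\frac{(\epsilon+|\zeta|^2)^{\frac{c+1}2}-\epsilon^{\frac{c+1}2}}{c+1}. \tag{3}$$

For a signal $y$ put $[y]=\limsup_{t\to\infty}|y(t)|$. We bound $[y]$ by finding a function that decreases at a definite rate whenever it exceeds a given level by a fixed amount. For solutions bounded on all of $\mathbb R$, the same arguments apply with $[y]$ read as $\sup_{t\in\mathbb R}|y(t)|$.

**Lemma 1.** *Let $P$ belong to the class of edge $k$, and let $\dot\zeta=\mu-\tau$, $\tau=\nabla P(\zeta)$. Then $[\tau]\le\ell_k[\mu]$. If $(\zeta',\mu',\tau')$ is a second solution, then almost everywhere*
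$$\frac d{dt}\|\zeta-\zeta'\|_k\le\ell_k|\mu-\mu'|-|\tau-\tau'|. \tag{4}$$

**Proof.** We have $\dot\tau=H(\mu-\tau)$ with $H=\nabla^2P(\zeta)\succeq hI$. For $z=\zeta-\zeta'$ we have $\tau-\tau'=\bar Hz$ and $\dot z=\mu-\mu'-\bar Hz$, where $\bar H$ is the mean of the Hessian over a segment. Both Hessian conditions define convex sets, so $\bar H$ satisfies the same condition as $H$.

In class $\mathcal J$, each coordinate obeys $[\tau^a]\le[\mu]$ and
$$\tfrac d{dt}|z^a|\le|\mu^a-\mu'^a|-|(\bar Hz)^a| .$$
Both claims follow by combining the coordinates.

In class $\mathcal C_c$, let $\lambda$ be the least eigenvalue of $H$. Then $(H-\lambda I)(c\lambda I-H)\succeq0$, so
$$(1+c)\lambda\,y^\top Hy\ge|Hy|^2+c\lambda^2|y|^2\ge2\sqrt c\,\lambda|y||Hy| .$$
This is Kantorovich's inequality $y^\top Hy\ge|y||Hy|/\ell_k$. Applied to $\bar H$ and $z$, it gives (4). Applied to $H$ and $\tau$, it gives $\frac d{dt}\frac12|\tau|^2\le|H\tau|(|\mu|-|\tau|/\ell_k)$, and hence the first claim. ∎

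## 3. Damping design for nonlinear springs

### 3.1 Problem formulation

**Definition 1.** System (2) is *convergent* for a given disturbance if exactly one solution $(\tilde q,s,\zeta)$ is bounded on $\mathbb R$, and this solution is Lyapunov stable and attracts all solutions.

**Definition 2.** The gains are *safe* if, for all admissible agents and every reference, there is $\delta>0$ such that (2) is convergent for all springs in the assigned classes and all disturbances of level $\delta$.

One level $\delta$ must serve all springs. Safety is therefore not a property of the linearization at $\zeta=0$.

Define
$$\gamma_i=\frac{\sqrt{\chi_i}}{\kappa_i},\qquad\Gamma=\operatorname{diag}(\gamma_i),\qquad Q=B_+\operatorname{diag}(\ell_k)B_+^\top .$$
The condition $\rho(\Gamma Q)<1$ used below is the linear matrix inequality $\operatorname{diag}(\kappa_i/\sqrt{\chi_i})\succ Q$.

### 3.2 Convergence analysis

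**Theorem 1.** *If $\rho(\Gamma Q)<1$, the gains are safe. If in addition the inertia matrices are constant, then (2) is convergent at every disturbance level.*

**Proof.** *Step 1: bounded solutions.* The storage function $S=\sum_i\frac12s_i^\top M_is_i+\sum_kP_k(\zeta_k)$ satisfies
$$\dot S=\sum_i(s_i^\top d_i-\kappa_i|s_i|^2)+\sum_k(\tau_k^\top\nu_k-|\tau_k|^2).$$
Strong convexity gives $\frac h2|\zeta_k|^2\le P_k\le|\tau_k|^2/(2h)$, so $\dot S\le-aS+b$ for some $a,b>0$. Together with the first equation of (2), this bounds every solution in forward time.

The solutions that start at the origin at times $t_0\to-\infty$ are uniformly bounded, and so are their derivatives. By the Arzelà-Ascoli theorem, a subsequence converges to a solution bounded on $\mathbb R$.

*Step 2: a bound independent of the springs.* Let $F_i$ be the right side of the second equation of (2). Then
$$\tfrac d{dt}s_i^\top M_is_i\le-2|s_i|(\kappa_i|s_i|-|F_i|).$$
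Hence $[s_i^\top M_is_i]\le\chi_im_i[F_i]^2/\kappa_i^2$, and so $[s_i]\le\gamma_i[F_i]$. For $k=\{i,j\}$, Lemma 1 gives $[\tau_k]\le\ell_k([s_i]+[s_j]+\delta)$.

The vector $\bar s=([s_i])_i$ therefore satisfies $\bar s\le\Gamma Q\bar s+\text{const}\cdot\delta\mathbf 1$. Since $(I-\Gamma Q)^{-1}$ is entrywise nonnegative,
$$[s_i],\ [\tilde q_i],\ [\tau_k]\le c_0\delta, \tag{5}$$
with $c_0$ independent of the springs.

*Step 3: contraction.* Let $\delta\le1$, and let $\mathcal R$ be the region where all $|s_i|,|\tilde q_i|,|\tau_k|$ are less than $2c_0\delta$. Take two solutions in $\mathcal R$, the second marked by primes. Let $x,\sigma,z,f$ be the differences of their $\tilde q,s,\zeta,\tau$. Then
$$M_i(q_i)\dot\sigma_i+C_i(q_i,\dot q_i)\sigma_i+\kappa_i\sigma_i=-\sum_kb_{ik}f_k+R_i,$$
where
$$R_i=\big(M_i(q_i')-M_i(q_i)\big)\dot s_i'+\big(C_i(q_i',\dot q_i')-C_i(q_i,\dot q_i)\big)s_i' .$$
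In $\mathcal R$ the velocities are bounded, and (2) gives $\dot s_i'=O(\delta)$. Also $\dot q_i-\dot q_i'=\sigma_i-\Pi_ix_i$. Thus $|R_i|\le c_1\delta(|x_i|+|\sigma_i|)$, with $c_1$ independent of the springs.

The function $V_i=(m_i\sigma_i^\top M_i(q_i)\sigma_i)^{1/2}$ lies between $m_i|\sigma_i|$ and $\sqrt{\chi_i}\,m_i|\sigma_i|$. By skew-symmetry, almost everywhere
$$\dot V_i\le-|\sigma_i|/\gamma_i+\sum_{k\sim i}|f_k|+|R_i|. \tag{6}$$

Put $w=(I-\Gamma Q)^{-1}\mathbf 1>0$. Since $\Gamma Qw<w$, there are $\theta>1$ and $\eta>0$ with $\theta(Qw)_i+2\eta\le w_i/\gamma_i$ for all $i$. Define
$$V=\sum_iw_iV_i+\theta\sum_{k=\{i,j\}}(w_i+w_j)\|z_k\|_k+\eta\sum_i|x_i| .$$
We have $(Qw)_i=\sum_{k=\{i,j\}}\ell_k(w_i+w_j)$, summed over the edges at $i$. So (4) and (6) give
$$\dot V\le-\eta\sum_i\big(|\sigma_i|+\lambda_{\min}(\Pi_i)|x_i|\big)-(\theta-1)\sum_{k=\{i,j\}}(w_i+w_j)|f_k|+\sum_iw_i|R_i| .$$
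Choose $\delta$ so that the last sum is absorbed by half of the first term. This choice does not involve the springs. Since $|f_k|\ge h|z_k|$, we obtain $\dot V\le-\beta V$ in $\mathcal R$ for some $\beta>0$.

*Step 4: conclusion.* The function $V$ is uniformly equivalent to the distance between the two states. By (5), every solution eventually stays in $\mathcal R$, so any two solutions approach each other exponentially.

A solution bounded on $\mathbb R$ obeys (5) at all times. Two such solutions coincide, as one sees by letting the initial time tend to $-\infty$. A tube of fixed radius around this solution lies in $\mathcal R$, so the decrease of $V$ gives Lyapunov stability.

For constant inertia matrices $R_i=0$, and Step 3 holds everywhere for any $\delta$. ∎

**Remark 1.** No constant quadratic form that is independent of the springs can replace $V$, however large the gain. For two unit masses with $n=1$ and common gain $\kappa$, the relative variables obey
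$$\dot y=-\kappa y-2hz,\qquad \dot z=y-hz,$$
where the stiffness $h>0$ is arbitrary. Suppose that the form with matrix $X\succ0$ is nonincreasing for all $h$. The limit $h\to0$ forces $X_{22}=\kappa X_{12}$, and the limit $h\to\infty$ forces $X_{12}=-2X_{11}$. These are incompatible.

## 4. Sharpness of the condition

**Theorem 2.** *Assume one of the following:*

*(a) $n\ge2$, all $\chi_i>1$, and $\rho(\Gamma Q)>1$;*

*(b) $n=1$ and $\rho(\Gamma L)>1$.*

*Then the gains are not safe. More precisely, for the reference $q_d(t)=te_1$ there are admissible agents with the following property. For every $\delta>0$, there are rescaled springs of the form (3) and a smooth periodic disturbance of level $\delta$ for which (2) has a periodic solution with a Floquet multiplier outside the closed unit disc.*

*The numbers $m_i$ may be prescribed in case (b), and in case (a) when the graph is bipartite.*

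The construction alternates two phases. While the springs are soft, the agents come to rest and stretch them. The springs then stiffen and return their extension as an impulse. The Coriolis terms turn the velocity errors so that successive impulses add without cancellation.

### 4.1 Reduction to a control system

Let $P_k^0$ be the potential (3) for edge $k$, with $\epsilon=0$. Its Hessian at $\xi$ is $\operatorname{diag}((\xi^a)^2)$ in class $\mathcal J$, and
$$|\xi|^{c-1}\big(I+(c-1)\xi\xi^\top/|\xi|^2\big)$$
in class $\mathcal C_c$. It is continuous, vanishes at $\xi=0$, and ranges over a cone.

For $m=(m_1,\dots,m_N)$, consider the linear system
$$
\begin{aligned}
\dot p_i&=\Omega_ip_i-\frac{\kappa_i}{m_i\alpha_i}p_i-\frac1{\sqrt{\alpha_i}}\sum_kb_{ik}H_kz_k,\\
\dot z_k&=\sum_i\frac{b_{ik}}{m_i\sqrt{\alpha_i}}p_i-H_kz_k,\qquad H_k=\nabla^2P^0_k(\xi_k).
\end{aligned}\tag{7}
$$
Its controls are bounded piecewise continuous functions $\alpha_i(t)\in[1,\chi_i]$, $\Omega_i(t)=-\Omega_i(t)^\top$ and $\xi_k(t)\in\mathbb R^n$. Let $\mathcal S_m$ be the closure of the set of its transition matrices over finite intervals. This set is closed under products.

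**Lemma 2.** *Let $n=1$ or let all $\chi_i>1$. If $\mathcal S_m$ contains a matrix of spectral radius greater than one, then the conclusion of Theorem 2 holds with these $m_i$.*

**Proof.** The spectral radius is continuous, so some transition matrix over an interval $[0,T]$ has spectral radius greater than one. Transition matrices are continuous under bounded almost everywhere convergence of the coefficients. We may therefore take the controls smooth and $T$-periodic, with $1<\alpha_i<\chi_i$ if $n\ge2$. We may also replace $P_k^0$ by $P_k^\epsilon$ for a small $\epsilon>0$.

*The agents.* Drop the index $i$ and put $a(t)=m\alpha(t)$. Let $U(t)$ be strictly upper triangular with $U-U^\top=-2a\Omega$. For $\varepsilon>0$ define
$$\psi_l(q)=\sum_{b>l}U_{lb}(q^1)\,\varepsilon\sin(q^b/\varepsilon),\qquad M(q)=a(q^1)I+e_1\psi^\top+\psi e_1^\top-\psi_1e_1e_1^\top .$$
This matrix is smooth and periodic in each coordinate. It is admissible for small $\varepsilon$, and for $n=1$ we simply have $\psi=0$. Moreover $Me_1=ae_1+\psi$. On the line $q=te_1$, the vector $\psi$ vanishes and has Jacobian $U$. Hence (1) gives
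$$M(q_d)=aI,\qquad C(q_d,\dot q_d)=\tfrac12\dot aI+\tfrac12(U-U^\top)=\tfrac12\dot aI-a\Omega .$$

*The springs and the disturbance.* For $r>0$ put
$$P_k(\zeta)=r^2P_k^\epsilon(\zeta/r),\qquad \zeta_k^*=r\xi_k,$$
$$d_i=\sum_kb_{ik}\nabla P_k(\zeta^*_k),\qquad \nu_k=\dot\zeta_k^*+\nabla P_k(\zeta_k^*).$$
Then (2) is $T$-periodic and has the solution $(0,0,\zeta^*)$. The disturbance is proportional to $r$, so it has level $\delta$ for small $r$. The matrices $H_k=\nabla^2P_k(\zeta_k^*)=\nabla^2P_k^\epsilon(\xi_k)$ do not depend on $r$.

Because $s$ and $\dot s$ vanish on this solution, the linearization is exactly
$$
\begin{aligned}
\dot x_i&=-\Pi_ix_i+\sigma_i,\\
M_i(q_d)\dot\sigma_i+C_i(q_d,\dot q_d)\sigma_i+\kappa_i\sigma_i&=-\textstyle\sum_kb_{ik}H_kz_k,\\
\dot z_k&=\textstyle\sum_ib_{ik}\sigma_i-H_kz_k .
\end{aligned}\tag{8}
$$
The last two equations do not contain $x$, and the periodic substitution $p_i=m_i\sqrt{\alpha_i}\,\sigma_i$ turns them into (7). So there is a multiplier outside the closed unit disc. The bounded solution $(0,0,\zeta^*)$ is then unstable, which excludes convergence. ∎

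### 4.2 Discharging a spring

Take $\alpha_i=1$, and replace $(\Omega(t),H(t))$ by $(\Lambda\Omega(\Lambda t),\Lambda H(\Lambda t))$ on an interval $\Lambda$ times shorter. Letting $\Lambda\to\infty$ shows that every $\mathcal S_m$ contains the transition matrices of
$$\dot p_i=\Omega_ip_i-\sum_kb_{ik}H_kz_k,\qquad\dot z_k=-H_kz_k. \tag{9}$$
Let $\mathcal F$ be the closure of the set of these matrices. It is closed under products and independent of $m$. Taking $H=0$ shows that $\mathcal F$ contains all independent rotations of the $p_i$. For $n\ge2$ we can thus give each $p_i$ any direction.

For $n\ge 2$ put $J=e_2e_1^\top-e_1e_2^\top$.

**Lemma 3.** *Let $n\ge2$. Given a state $(p,z)$ and an edge $k$, some matrix in $\mathcal F$ acts on this state as follows. It sets $z_k$ to zero, increases $|p_i|$ by $\|z_k\|_k$ at both ends of $k$, and leaves all other components unchanged.*

**Proof.** Assume $z_k\neq0$. Keep $H=0$ on all other edges and $\Omega=0$ at all other nodes.

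In class $\mathcal J$, treat the nonzero coordinates $z_k^a$ in turn. At both ends, rotate $p_i$ into the direction of $-b_{ik}z_k^ae_a$. Then apply $H_k=e_ae_a^\top$ for a time tending to infinity. This clears $z_k^a$ and adds $-b_{ik}z^a_ke_a$ to $p_i$. The total increase of $|p_i|$ is $\sum_a|z_k^a|$.

In class $\mathcal C_c$, put
$$H_0=I+(c-1)e_1e_1^\top,\qquad y=\frac{e_1+\sqrt c\,e_2}{\sqrt{1+c}} .$$
Then $|H_0y|=\sqrt c$, and $H_0y=\beta y-\omega Jy$ with $\beta=2c/(1+c)$ and some real $\omega$. Choose $R\in SO(n)$ with $z_k=|z_k|Ry$, and put $R(t)=Re^{\omega tJ}$. The control $\xi_k=R(t)e_1$ gives $H_k=R(t)H_0R(t)^\top$ and
$$z_k(t)=|z_k(0)|e^{-\beta t}R(t)y,\qquad H_kz_k(t)=|z_k(0)|e^{-\beta t}R(t)H_0y .$$

At both ends, first rotate $p_i$ into the direction of $-b_{ik}RH_0y$, and then use $\Omega_i=\omega RJR^\top$. The vector $p_i$ stays aligned with its forcing term. Its length therefore grows in total by
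$$\int_0^\infty|H_kz_k|\,dt=\frac{\sqrt c}{\beta}|z_k(0)|=\ell_k|z_k(0)| .$$
The transition matrices remain bounded, since $I\preceq H_k\preceq cI$ and the $\Omega_i$ are skew-symmetric. Any limit point as $t\to\infty$ has the required action. ∎

### 4.3 Relaxing one agent at a time

On an odd cycle, the agents cannot all move opposite to their neighbours. We therefore separate the masses and let one agent stretch its springs at a time. While agent $j$ does so, the lighter agents lose their momentum. The next lemma shows that a suitable schedule makes this loss harmless.

For a nonnegative $N\times N$ matrix $A$, define nonnegative matrices $E_1,\dots,E_N$ by
$$E_je_i=0\quad(i<j),\qquad E_je_j=Ae_j,\qquad E_je_i=e_i\quad(i>j).$$

**Lemma 4.** *Suppose that $\rho(A)>1$ and that no leading principal submatrix of $A$ has the eigenvalue $1$. Then some finite product of the $E_j$ has spectral radius greater than one.*

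**Proof.** Suppose not. Let $\mathcal E$ be the closure of the set of finite products, including $I$. All its elements have spectral radius at most one. Put
$$X_j=\{r\ge0:r_1=\dots=r_j=0\},\qquad Y_j=\{u\ge0:u_i=0\text{ for }i>j\}.$$
We construct matrices $W_j\in\mathcal E$ that fix $X_j$ pointwise and satisfy
$$W_jr\in X_j,\qquad W_jr-r\in(A-I)Y_j\qquad\text{for all }r\ge0. \tag{10}$$

Take $W_0=I$. Given $W_{j-1}$, put $F=W_{j-1}E_j$. For $r\in X_{j-1}$ we have $E_jr=r+r_j(A-I)e_j$. Consequently
$$Fr\in X_{j-1},\qquad Fr-r=(A-I)u\quad\text{for some }u\in Y_j\text{ with }u_j=r_j. \tag{11}$$
The matrix $F$ annihilates $e_i$ for $i<j$ and fixes $e_i$ for $i>j$. Also $Fe_j=\lambda e_j+y$ with $\lambda\ge0$ and $y\in X_j$. So $F$ is triangular with eigenvalue $\lambda$, and $\lambda\le1$.

If $\lambda=1$, then (11) with $r=e_j$ gives $u\in Y_j$ with $u_j=1$ such that the first $j$ entries of $(A-I)u$ vanish. This contradicts the hypothesis. Hence $\lambda<1$, and $F^le_j\to y/(1-\lambda)\in X_j$ as $l\to\infty$.

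The matrix $W_j=\lim_lF^lW_{j-1}$ belongs to $\mathcal E$ and fixes $X_j$. It satisfies (10) by (11), because $(A-I)Y_j$ is a closed convex cone. This completes the construction.

Since $X_N=\{0\}$, (10) yields $u\ge0$ with $(A-I)u=-\mathbf 1$. Multiplying by a nonnegative left Perron vector $w$ of $A$ gives $(\rho(A)-1)w^\top u<0$, a contradiction. ∎

**Proof of Theorem 2.** By Lemma 2, it suffices to find a matrix of spectral radius greater than one in some $\mathcal S_m$.

Run (7) for a time $T$ with $H=0$, $\alpha_i=\chi_i$ and constant $\Omega_i$. With $\lambda_i=\kappa_i/(m_i\chi_i)$, the result is
$$p_i\mapsto e^{-\lambda_iT}e^{\Omega_iT}p_i,\qquad z_k\mapsto z_k+\sum_ib_{ik}\gamma_i\int_0^T\lambda_ie^{-\lambda_it}e^{\Omega_it}p_i\,dt. \tag{12}$$
Taking $\Omega=0$ and $T\to\infty$ shows that every $\mathcal S_m$ contains the map
$$D:\quad p_i\mapsto0,\qquad z_k\mapsto z_k+\sum_ib_{ik}\gamma_ip_i .$$

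*Case (b).* Apply $D$, and then (9) with all $H_k=1$ for a time tending to infinity. This sends $(p,0)$ to $(-L\Gamma p,0)$, and $\rho(L\Gamma)>1$.

*Case (a), bipartite graphs.* Put $A=Q\Gamma$ and $\mathbf u=\mathbf 1/\sqrt n\in\mathbb R^n$. In both classes $\|\mathbf u\|_k=\ell_k$. Let $r\ge0$ be a Perron vector of $A$. Start from $z=0$ and $p_i=\pm r_i\mathbf u$, with opposite signs on the two sides of the graph.

The map $D$ produces $z_k=\pm(\gamma_ir_i+\gamma_jr_j)\mathbf u$ for $k=\{i,j\}$. Discharging all edges by Lemma 3 gives $z=0$ and $|p_i|=(Ar)_i$. After a rotation, the state is $\rho(A)$ times the initial one, and $\rho(A)>1$.

*Case (a), arbitrary graphs.* Multiply all $\chi_i$ by a common factor slightly less than one. This only shrinks the class of agents, and it multiplies $A=Q\Gamma$ by a scalar. We may thus assume that $A$ satisfies the hypotheses of Lemma 4.

Take $m_i=\varepsilon^{-2i}$. Let $D_j^\varepsilon\in\mathcal S_m$ be the map (12) with $T=\varepsilon^{-2j-1}$, with $\Omega_i=J$ for $i<j$, and with $\Omega_i=0$ otherwise. As $\varepsilon\to0$, every $\lambda_i$ tends to zero. The product $\lambda_iT$ tends to infinity for $i\le j$ and to zero for $i>j$. Therefore $D_j^\varepsilon$ converges to a map $D_j$ that acts as follows.

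- For $i>j$, the vector $p_i$ is unchanged and contributes nothing to $z$.
- The vector $p_j$ is set to zero and contributes $b_{jk}\gamma_jp_j$ to $z_k$.
- For $i<j$, the vector $p_i$ is set to zero, and only its component in $\ker J$ contributes to $z$. Indeed, on $\operatorname{span}(e_1,e_2)$ the matrix integral in (12) has norm at most $2\lambda_i$.

Consider any state with $z=0$ and $|p_i|=r_i$. Rotate so that $p_i=r_ie_1$ for $i<j$ and $p_j=r_j\mathbf u$. Apply $D_j$, and then discharge the edges at $j$. Each such edge $k$ adds $\ell_k\gamma_jr_j$ to the length at both of its ends. The new state again has $z=0$, and its vector of lengths is $E_jr$.

By Lemma 4 and the Perron-Frobenius theorem, some finite product of the $E_j$ has an eigenvector $r\ge0$ with eigenvalue $\lambda>1$. Start from $p_i=r_ie_1$ and $z=0$, perform the corresponding steps, and finally rotate each $p_i$ back to the direction $e_1$. The state has been multiplied by $\lambda$.

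Thus a finite product of elements of $\mathcal F$ and maps $D_j$ has the eigenvalue $\lambda$. Replace each $D_j$ in it by $D_j^\varepsilon$. For small $\varepsilon$, the product lies in $\mathcal S_m$ and has spectral radius greater than one. ∎

**Corollary 1.** *Let $n\ge2$ and all $\chi_i>1$, or let $n=1$ and the graph be bipartite. The gains are safe if $\rho(\Gamma Q)<1$ and not safe if $\rho(\Gamma Q)>1$. In particular:*

*(i) For common values $\kappa,\chi,\ell$, the threshold is $\kappa=\ell\sqrt\chi\,\lambda_+$.*

*(ii) The local rule $\kappa_i=\theta\sqrt{\chi_i}\sum_{k\sim i}\ell_k$ is safe for $\theta>2$ and not safe for $0<\theta<2$.*

**Proof.** For $n=1$ on a bipartite graph, $L$ and $Q$ are conjugate by a diagonal sign matrix, so $\rho(\Gamma L)=\rho(\Gamma Q)$. The main claim and (i) now follow from Theorems 1 and 2. In (ii) we have $\Gamma Q\mathbf 1=(2/\theta)\mathbf 1$, so $\rho(\Gamma Q)=2/\theta$. ∎

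### 4.4 The backstepping controller

Proposition 1 of Reyes-Báez et al. (2018) adds the term $-\Pi_i\tilde q_i$ to the control. For scalar $\Pi_i$, and under the hypotheses of Corollary 1, the next result shows that this raises the threshold for a common gain by at most $\sqrt\chi$, and never lowers it.

**Corollary 2.** *Let $\Pi_i=\pi_iI$, and add $-\pi_i\tilde q_i$ to the right side of the second equation of (2). The conclusions of Theorem 1 hold if $\rho(\Gamma(Q+I))<1$. The gains are not safe under either hypothesis of Theorem 2.*

**Proof.** The equation $\dot{\tilde q}_i=s_i-\pi_i\tilde q_i$ describes a leaky spring with force $\pi_i\tilde q_i$, attached to node $i$ alone. Lemma 1 holds for it with $\ell=1$ and the Euclidean norm. Including these springs in the proof of Theorem 1, with weights $\theta w_i$ in $V$, replaces $Q$ by $Q+I$.

For the second claim, take the example of Theorem 2. Replace $M_i,P_k,q_d(t),\zeta^*(t)$ by $\varepsilon M_i,\ P_k/\varepsilon,\ q_d(t/\varepsilon),\ \zeta^*(t/\varepsilon)$, and define the disturbance as in Lemma 2. Use the time $t/\varepsilon$ and the variables $(x/\varepsilon,\sigma,z/\varepsilon)$. The linearization is then (8) with $\varepsilon\pi_iI$ in place of $\Pi_i$, and with an additional force $-\varepsilon\pi_ix_i$.

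At $\varepsilon=0$ this system is block triangular and has the multiplier found before. The instability persists for small $\varepsilon>0$. With $\varepsilon$ fixed, the parameter $r$ of Lemma 2 makes the disturbance arbitrarily small. ∎

## 5. Examples

### 5.1 Point masses with radial springs

The growth of the threshold with $c$ does not depend on Coriolis forces.

**Proposition 1.** *Let $n\ge2$, $M_i=I$ and $\kappa_i=\kappa$, and let all edges have class $\mathcal C_c$. Put $\lambda=\lambda_{\max}(L)$ and $\ell=(c+1)/(2\sqrt c)$. If $\kappa<(\ell-1)\lambda/2$, then for every $\delta>0$ there are springs and a periodic disturbance of level $\delta$ for which (2) has an unstable periodic solution. In particular, no gain serves all strongly convex springs.*

**Proof.** In (7), take $m_i=\alpha_i=1$ and $\Omega_i=0$. On every edge take the circular control $\xi_k=h^{1/(c-1)}e^{\omega tJ}e_1$, where
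$$\omega=\sqrt{\kappa(\kappa+\lambda)},\qquad h=\kappa/\sqrt c .$$
Then all $H_k$ equal $H=he^{\omega tJ}H_0e^{-\omega tJ}$, with $H_0$ as in Lemma 3.

Let $Lv=\lambda v$ with $v\ne0$. Substitute $p_i=v_iy$ and $z_k=(B^\top v)_kz$, with $y,z$ in the plane $\operatorname{span}(e_1,e_2)\cong\mathbb C$. This gives
$$\dot y=-\kappa y-\lambda Hz,\qquad\dot z=y-Hz .$$
Put $\varsigma=\beta+\mathrm i\omega$ with $\beta\ge0$, and $\Psi=\varsigma(\varsigma+\kappa)/(\varsigma+\kappa+\lambda)$. A nonzero solution of the form $e^{\varsigma t}(y_0,z_0)$ exists if the real-linear map $z_0\mapsto\Psi z_0+hH_0z_0$ is singular. Its determinant is
$$\Delta(\beta)=|\Psi|^2+(1+c)h\operatorname{Re}\Psi+ch^2 .$$
At $\beta=0$ we have $|\Psi|=\kappa$ and $\operatorname{Re}\Psi=-\kappa\lambda/(2\kappa+\lambda)$. Hence
$$\Delta(0)=2\kappa^2\Big(1-\frac{\ell\lambda}{2\kappa+\lambda}\Big)<0 .$$
Since $\Delta(\beta)\to\infty$ as $\beta\to\infty$, there is a root $\beta>0$, and $e^{2\pi\beta/\omega}$ is a Floquet multiplier. The springs and the disturbance are now obtained as in Lemma 2, with $M_i=I$. The last assertion follows because $\ell\to\infty$ as $c\to\infty$. ∎

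### 5.2 A network of six agents

The simulation of Reyes-Báez et al. (2018) has $N=6$, $n=1$ and $\kappa=12$. Every graph on six nodes has $\lambda_+\le10$. For constant masses, Theorem 1 and Corollary 2 show that this gain gives convergence with either controller. This holds on every such graph, for all strongly convex springs and at every disturbance level.

For agents with two joints and joint-wise springs on the complete graph, the threshold for (2) is $10\sqrt{2\chi}>12$. The same gain is then not safe for any $\chi>1$.

## 6. Conclusions

For Slotine-Li agents coupled by nonlinear leaky springs of the two classes considered, the inequality $\operatorname{diag}(\kappa_i/\sqrt{\chi_i})\succ Q$ guarantees a unique attracting steady state, at a disturbance level independent of the springs. For $n\ge2$ and $\chi_i>1$, this threshold is sharp on every graph.

The threshold is a worst case over the admissible agents. The counterexamples obey no prescribed bound on the derivatives of the inertia, and on graphs with odd cycles they use widely separated masses. We have not decided the boundary case $\rho(\Gamma Q)=1$. For $n=1$ on graphs with odd cycles, we have shown only that the threshold for a common gain lies between $\sqrt\chi\,\lambda_{\max}(L)$ and $\sqrt\chi\,\lambda_+$.
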